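# Tight Limits on Rematerialization for Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rematerialization saves memory by recomputing intermediate values. We ask how much of the saving available for inference survives when the graph is extended by backpropagation. We consider computation graphs with unit-size tensors, unit-time operations, and in- and out-degree at most two. Suppose that inference has a schedule of length $T$ and peak memory $S$. We show that the worst-case factor by which the training graph needs more memory than $S$ is $2^{\sqrt{2\log T}}$, up to polylogarithmic factors. If training may use memory $S\cdot T^{\varepsilon}$ for a fixed $0<\varepsilon<1/2$, then its worst-case optimal length is $T^{\Theta(\varepsilon 2^{1/\varepsilon})}$. The lower bounds hold for every schedule of the fixed training graph, and the upper bounds come from an algorithm that converts any inference schedule into a training schedule.

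## 1 Introduction

Memory is often the resource that decides whether a deep network can be trained. A common remedy has two stages. Automatic differentiation first extends the inference graph to a training graph. A scheduler then decides which tensors of the training graph to keep and which to recompute. The second stage is attractive because it leaves every arithmetic operation unchanged.

Kumar, Purohit, Svitkina, Vee, and Wang [13] gave a general guarantee for the second stage. With unit-size tensors and bounded in-degree, an $n$-node graph of treewidth $k$ has a schedule with peak memory $O(k\log n)$. To connect this to training, they postulate that backpropagation at most doubles treewidth, so that a good bound for inference gives a good bound for training. They close by asking for a parameter that characterizes rematerialization precisely. It is natural to hope that this parameter is also stable under backpropagation. If so, the treewidth in their guarantee could be replaced, up to logarithmic factors, by the memory that inference actually needs.

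A small example shows that some loss is unavoidable. Take a complete binary tree of height $h$ with its edges directed away from the root. Two units of memory suffice to compute every leaf, since we can walk down from the root afresh each time. The backward pass reverses the edges, and the reversed tree needs more than $h$ units [15]. This logarithmic gap is the largest that we know from earlier work.

We show that the gap can be much larger, and we determine its size. Assume unit sizes and times, and in- and out-degree at most two. Informally, our main results describe the worst case over graphs that have an inference schedule of length $T$ and peak memory $S$.

| Training graph | Some graphs need | Every graph achieves |
|---|---|---|
| Memory, with any length | $\Omega\big(S\,2^{\sqrt{2\log T}}/\sqrt{\log T}\big)$ (Theorem 4) | $O\big(S\,2^{\sqrt{2\log T}}\log^2 T\big)$ (Theorem 10) |
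| Length, with memory $S\,T^{\varepsilon}$ | $T^{\varepsilon2^{1/\varepsilon}/8}$ (Theorem 7) | $T^{1000\,\varepsilon2^{1/\varepsilon}}$ (Corollary 12) |

In the second row, $0<\varepsilon<1/2$ is fixed and $T$ is large. The hard graphs are easy for inference: they have $T=n^{1+o(1)}$, with $S=O(\sqrt{\log n})$ in the first row and constant $S$ in the second.

The first family also shows how far the guarantee of [13] can be improved. Its training graphs have treewidth $O(k)$ and need memory $k$, so the guarantee is within $O(\log n)$ of optimal on them. Yet inference needs only $O(\log k)$ memory. Thus no parameter can both track inference memory and bound training memory to within polylogarithmic factors.

Our lower bounds concern the model of [13], in which the training graph is fixed before it is scheduled. Section 5 explains how a method that changes the graph avoids them.

## 2 Preliminaries

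### 2.1 Computation Graphs and Schedules

A *computation graph* is a directed acyclic graph $G=(V,E)$ with $n=|V|\ge2$ nodes. We write $\mathrm{in}(u)$ and $\mathrm{out}(u)$ for the immediate predecessors and successors of $u$. Every tensor has size one and every operation takes one step. Logarithms are binary, except for $\ln$, and $[d]=\{1,\dots,d\}$.

A *schedule* is a sequence $\sigma=\langle u_1,\dots,u_T\rangle$ containing every node, together with memory contents $U_0=\emptyset,U_1,\dots,U_T$ such that
$$\{u_t\}\cup\mathrm{in}(u_t)\ \subseteq\ U_t\ \subseteq\ U_{t-1}\cup\{u_t\}\qquad\text{for all }t\in[T].$$
In particular, $\mathrm{in}(u_t)\subseteq U_{t-1}$. The *length* is $T$ and the *peak memory* is $\max_t|U_t|$. For a graph with one sink this agrees with [13], where the smallest valid sets $U_t$ are used.

A schedule restricts to any induced subgraph: delete the steps that compute other nodes, and remove those nodes from each $U_t$. Neither the length nor the peak memory increases.

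### 2.2 Training Graphs

An *inference graph* is a computation graph $G$ with in- and out-degree at most two. Its *reverse* $G^R$ is obtained by reversing every edge.

A *training graph* $\widehat G$ consists of $G$ and an *adjoint* node $\bar u$ for each $u\in V$. Following the chain rule, $\bar u$ reads $\bar v$ for every $v\in\mathrm{out}(u)$. It may also read $u$, the successors of $u$, and the other inputs of those successors. This amounts to at most five forward nodes. Our results hold for every choice of these forward inputs.

The adjoints induce a copy of $G^R$, so lower bounds for $G^R$ apply to $\widehat G$. If $G$ has a single source, then every adjoint is needed to compute the adjoint of that source. Our hard graphs have a single source, so the lower bounds hold even when only its adjoint is requested.

For inference graphs, the postulate of [13] holds up to the value of the constant. In a tree or path decomposition of $G$, replace each node in each bag by itself, its neighbors, and their adjoints. This gives a decomposition of $\widehat G$ whose bags are at most ten times as large.

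## 3 Lower Bounds via Nested Fan-Outs

Both lower bounds use one construction. A subnetwork feeds many copies of itself, and each copy receives all its information through a single node. The forward pass can therefore treat the copies one at a time. The backward pass needs all the copies for each output of the shared subnetwork.

### 3.1 The Construction

Fix $d\ge1$ and integers $m_1,\dots,m_d\ge2$. We define graphs $H_0,\dots,H_d$. Each $H_i$ has one source, called its *entry*, and an ordered list of $N_i=m_1\cdots m_i$ sinks, called its *ports*. The graph $H_0$ is a single node.

To build $H_i$, write $m=m_i$ and $N=N_{i-1}$.

1. Take a copy $A$ of $H_{i-1}$ with ports $x_1,\dots,x_N$. Take $m$ more copies $B_1,\dots,B_m$ with entries $y_1,\dots,y_m$.
2. From each $x_j$, grow a binary *tree* of height $\lceil\log m\rceil$, directed away from $x_j$, with leaves $z_{j,1},\dots,z_{j,m}$. Every internal node has two children.
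3. For each $r\in[m]$, add a *chain* of new nodes $c_{r,1}\to\dots\to c_{r,N}$ and the edge $c_{r,N}\to y_r$. Add the edges $z_{j,r}\to c_{r,j}$ for all $j$ and $r$.

The entry of $H_i$ is the entry of $A$. Its ports are those of $B_1,\dots,B_m$, in this order.

Finally, $G(m_1,\dots,m_d)$ is $H_d$ together with a path of $N_d$ new nodes, the $j$th of which reads the $j$th port. This is an inference graph with one source and one sink. Since $H_d^R$ is an induced subgraph of its training graph, it suffices to prove the lower bounds for $H_d^R$.

**Lemma 1.** *The graph $G(m_1,\dots,m_d)$ has at least $N_d$ nodes. It has a schedule with peak memory at most $3d+3$ and length at most*
$$2^dN_d\Big(4+\sum_{i=1}^d2^{-i}\log m_i\Big).$$

*Proof.* We describe a *run* of $H_i$. A run starts with the entry in memory, retains it throughout, and computes every other node. It pauses once at each port, in order, with that port in memory. A run of $H_0$ is a single pause.

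A run of $H_i$ does the following for $r=1,\dots,m_i$. First it runs $A$. At the pause at $x_j$, it walks down the tree to $z_{j,r}$, computes $c_{r,j}$, and discards all other nodes of that tree and chain. After running $A$, it computes $y_r$ and discards everything in $H_i$ except $y_r$ and the entry. Then it runs $B_r$, whose pauses are the pauses of $H_i$, and afterward discards $B_r$.

Let $s_i$ be the largest number of nodes of $H_i$ held during a run, and let $t_i$ be the number of steps. A walk holds at most three nodes outside $A$, including the previous chain node. Thus $s_0=1$ and $s_i\le s_{i-1}+3$. Also $t_0=0$ and
$$t_i\le m_i\big(2t_{i-1}+N_{i-1}(\lceil\log m_i\rceil+1)+1\big),$$
which gives
$$\frac{t_i}{2^iN_i}\le\frac{t_{i-1}}{2^{i-1}N_{i-1}}+\frac{\log m_i+3}{2^i}.$$
To schedule the whole graph, compute the entry, run $H_d$, and advance the final path at each pause. This adds two units of memory and $N_d+1\le2^dN_d$ steps. ∎

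### 3.2 Peak Memory

Call a directed path from the entry of $H_i$ to a port a *route*. A *branch* of a route $P$ is a directed path that is disjoint from $P$, starts at an immediate successor of a node of $P$, and ends at a port. Each level of the construction adds only a constant to the forward memory, but it doubles the number of disjoint branches.

**Lemma 2.** *Suppose $m_i=2^{i-1}+1$ for all $i$. Then every route of $H_i$ has $2^i-1$ pairwise node-disjoint branches.*

*Proof.* We use induction, the case $i=0$ being trivial. A route $P$ of $H_i$ follows a route $P_A$ of $A$ to some $x_j$. It then passes through the tree of $x_j$ and the chain of some $y_r$, and ends with a route $P_B$ of $B_r$. We collect branches of three kinds.

First, take the $2^{i-1}-1$ branches of $P_B$ inside $B_r$.

Second, start at the child of $x_j$ that is not on $P$ and descend to a leaf $z_{j,r'}$. Here $r'\ne r$. Continue through the chain of $y_{r'}$ and through $B_{r'}$ to a port.

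Third, take the $2^{i-1}-1$ branches of $P_A$ inside $A$. They end at distinct ports of $A$ other than $x_j$. There are $m_i-2=2^{i-1}-1$ copies among $B_1,\dots,B_{m_i}$ still unused, so assign one to each branch. Extend the branch through the tree of its own port, then through the chain of its assigned copy, and then through that copy to a port.

These $2^i-1$ paths are disjoint from one another and from $P$. ∎

We turn branches into a memory bound with the blocking argument that Cook [6] used for pyramids.

**Lemma 3.** *Suppose $m_i=2^{i-1}+1$ for all $i$. Then every schedule for $H_d^R$ has peak memory at least $2^d$.*

*Proof.* Let $t$ be the first step at which $U_t$ meets every route of $H_d$. Such a step exists because the entry is eventually computed. Some route $P$ misses $U_{t-1}$, and so $U_t\cap P=\{u_t\}$. The inputs of $u_t$ in $H_d^R$ are its successors in $H_d$, and they all lie in $U_{t-1}$. Hence $u_t$ is the port at the end of $P$.

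Each branch of $P$, preceded by a suitable proper prefix of $P$, is a route. The prefix misses $U_t$, so the branch meets $U_t$. By Lemma 2, $U_t$ contains $2^d-1$ nodes besides $u_t$. ∎

**Theorem 4.** *For every $k=2^d$ with $d\ge1$, there is an $n$-node inference graph $G$ with the following properties.*

1. *$G$ has a schedule of peak memory $S\le3\log k+3=O(\sqrt{\log n})$ and length $T=n^{1+o(1)}$.*
2. *Every schedule for $G^R$ or $\widehat G$ has peak memory at least $k\ge\frac18\,2^{\sqrt{2\log T}}$.*
3. *$\widehat G$ has pathwidth, and hence treewidth, $O(k)$.*

*Proof.* Take $m_i=2^{i-1}+1$. Since $\prod_{j\ge0}(1+2^{-j})<5$, we have
$$2^{d(d-1)/2}\le N_d\le5\cdot2^{d(d-1)/2}.$$
As $n\ge N_d$, it follows that $d=O(\sqrt{\log n})$. As $\log m_i\le i$, Lemma 1 gives $T\le6\cdot2^dN_d\le 6\cdot2^dn$. This proves the first property. It also gives $2\log T\le d^2+d+10\le(d+3)^2$, so the second property follows from Lemma 3.

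For the third, we construct a topological order of $H_i$ in which the ports appear in order. Start with the order of $A$. Immediately after each $x_j$, insert the rest of its tree and the nodes $c_{1,j},\dots,c_{m_i,j}$. Then append the orders of $B_1,\dots,B_{m_i}$.

Any gap in this order is crossed by edges of at most one copy of $H_{i-1}$. It is also crossed by at most $4m_i$ other edges: one per chain, and fewer than $3m_i$ that leave nodes of a single tree. Place each node of the final path right after its port. Every gap is then crossed by at most $2+4\sum_im_i=O(k)$ edges. So $G$ has pathwidth $O(k)$, and by Section 2.2 so does $\widehat G$. ∎

Reading this order backward gives a schedule for $G^R$ with memory $O(k)$ and no recomputation. On these graphs, therefore, rematerialization saves only a constant factor for $G^R$.

Write $\mathrm{mem}(G)$ for the least peak memory of a schedule for $G$.

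**Corollary 5.** *There is no graph parameter $\pi\ge0$ and constant $C$ such that every inference graph satisfies both*
$$\pi(G)\le(\mathrm{mem}(G)\log n)^C\qquad\text{and}\qquad\mathrm{mem}(\widehat G)\le(\pi(G)\log n)^C.$$
*This remains so if finitely many graphs are exempted.*

*Proof.* On the graphs of Theorem 4, the two inequalities would make $\mathrm{mem}(\widehat G)$ polylogarithmic in $n$. But $T\ge n$, so $\mathrm{mem}(\widehat G)\ge\frac18\,2^{\sqrt{2\log n}}$. ∎

### 3.3 Schedule Length

With more memory the backward pass becomes feasible, but it can still be very long. We show this by repeatedly subdividing time, in the manner of [4, 14].

Call the copies of $H_0$ inside $H_d$ *hubs*. Assign the hubs of $H_i$ to layers $1,\dots,2^i$ as follows. The node of $H_0$ is in layer 1, the hubs of $A$ keep their layers, and the layers in each $B_r$ are shifted by $2^{i-1}$. The entry is then the only hub in the first layer, and the ports form the last layer.

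Each hub of $H_d$ in a layer $\ell<2^d$ is the root of one tree. Its number of leaves $w_\ell$ depends only on $\ell$, and these leaves feed the chains of $w_\ell$ distinct hubs in layer $\ell+1$. The sequence $(w_\ell)$ for $H_i$ consists of two copies of the sequence for $H_{i-1}$, with $m_i$ between them. So in $H_d$, the parameter $m_i$ accounts for $2^{d-i}$ terms.

The *cell* of a hub consists of the hub, the tree rooted at it, and the chain leading into it, where these exist. Distinct hubs have disjoint cells.

**Lemma 6.** *For every positive integer $p$, a schedule for $H_d^R$ with peak memory less than $p$ has length at least $\prod_{i=1}^d\lfloor m_i/p\rfloor^{2^{d-i}}$.*

*Proof.* Say that an interval of steps $J=[a,b]$ *rebuilds* a hub $x$ if $U_{a-1}$ misses the cell of $x$ and $x$ is computed during $J$. We claim that an interval that rebuilds a hub in layer $\ell$ has at least
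$$\prod_{j=\ell}^{2^d-1}\lfloor w_j/p\rfloor$$
steps. The whole schedule rebuilds the entry, so the claim implies the lemma.

We use the following observation. Suppose $U_{a-1}$ misses a cell, and a node $v$ of that cell is in memory at some step of $[a,b]$. Then $v$ is computed during $[a,b]$, and at that step its successors in $H_d$ are in memory. Repeating the argument, every node reachable from $v$ by a path of $H_d$ inside the cell is computed during $[a,b]$.

We prove the claim by downward induction on $\ell$. It is trivial for $\ell=2^d$. Let $J$ rebuild a hub $x$ in layer $\ell<2^d$. By the observation, all $w_\ell$ leaves of the tree of $x$ are computed during $J$. Mark one such step for each leaf. Choose $\lfloor w_\ell/p\rfloor$ disjoint subintervals of $J$, each containing $p$ marked steps.

Consider one such subinterval $J'=[a',b']$. Its $p$ marked leaves feed the chains of $p$ distinct hubs in layer $\ell+1$. Since $|U_{a'-1}|<p$, one of these hubs, say $y$, has a cell that misses $U_{a'-1}$. A node of the chain of $y$ is in memory at the corresponding marked step. By the observation, $y$ is computed during $J'$. So each subinterval rebuilds a hub in layer $\ell+1$, and the claim follows. ∎

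**Theorem 7.** *Fix $0<\varepsilon<1/2$. There are arbitrarily large inference graphs $G$ with a schedule of peak memory $S<3/\varepsilon$ and length $T=O_\varepsilon(n\log n)$, such that every schedule for $G^R$ or $\widehat G$ with peak memory at most $S\,T^\varepsilon$ has length at least $T^{\varepsilon2^{1/\varepsilon}/8}$.*

*Proof.* Let $d=\lceil1/\varepsilon\rceil-2\ge1$, so that $(d+1)\varepsilon<1$. Take $m_1=p^2$ and $m_2=\dots=m_d=p$. By Lemma 1, $S\le3(d+1)<3/\varepsilon$, $n\ge p^{d+1}$, and $T\le2^dp^{d+1}(4+2\log p)$. For large $p$ we therefore have $S\,T^\varepsilon<p$. Lemma 6 gives length at least $p^{2^{d-1}}$. Since $p>T^\varepsilon$ and $d-1\ge1/\varepsilon-3$, the bound follows. ∎

## 4 Matching Schedules via a Pinning Game

We now fix an arbitrary inference graph $G$ and a schedule $\sigma$ for it, with length $T$ and peak memory $S$. Note that $S\le n\le T$. We cannot assume that $G$ has small treewidth, so we use the memory contents of $\sigma$ in place of separators.

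Divide the steps of $\sigma$ into $R=\lceil T/S\rceil$ consecutive *slots* of at most $S$ steps each. Append empty slots as needed. A *block* $I$ is an interval of slots. Let $V(I)$ be the set of nodes that are in memory at some step of $I$; we say that $I$ *covers* these nodes. Let $\partial I$ be the set of nodes covered by the first slot of $I$. Then $|\partial I|\le2S$, and
$$(u,v)\in E\ \text{ and }\ v\in V(I)\setminus\partial I\quad\Longrightarrow\quad u\in V(I).\tag{1}$$
Indeed, such a node $v$ is computed during $I$, and $u$ is in memory at that step.

### 4.1 From Strategies to Schedules

We describe the recursion of our algorithm as a game, a batched variant of the two-person pebble game of Dymond and Tompa [7]. In round $i$, an adversary names a node $v_i$. The scheduler answers by *pinning* a family $\mathcal F_i$ of blocks, possibly empty. The adversary must obey one rule:
$$i<j<k,\quad I\in\mathcal F_i,\quad v_k\in V(I)\qquad\Longrightarrow\qquad v_k\notin\partial I\ \text{ and }\ v_j\in V(I).\tag{2}$$
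An *$(L,Q,q)$-strategy* for the scheduler ensures that every legal play has at most $L$ rounds, at most $Q$ pins in total, and at most $q$ pins in any round.

Algorithm 1 turns a strategy into a schedule. Named nodes correspond to nested calls, and pinning $I$ corresponds to storing adjoints of nodes in $\partial I$. A value stays in memory as long as some active call keeps it.

---

**Algorithm 1:** Backpropagation via Pinning.

**Function** `Adjoint`$(v_1,\dots,v_i)$

**Data:** A legal play, with the strategy's answers $\mathcal F_1,\dots,\mathcal F_i$. Write $X_j=\bigcup_{I\in\mathcal F_j}\partial I$ and $W_i=X_1\cup\dots\cup X_{i-1}$.

**Result:** The adjoint $\bar v_i$ is in memory.

1. Let $D_i$ be the set of nodes reachable from $v_i$ in $G$ by a path of positive length on which no node after the first lies in $W_i$.
2. For each $x\in D_i\cap(X_i\cup\mathrm{out}(v_i))$, in reverse topological order of $G$, call `Adjoint`$(v_1,\dots,v_i,x)$ and keep $\bar x$.
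3. Execute $\sigma$, keeping the forward inputs of $\bar v_i$.
4. Compute $\bar v_i$, and release everything else kept by this call.

---

**Lemma 8.** *Given an $(L,Q,q)$-strategy, calling* `Adjoint`$(v)$ *for each $v\in V$ in turn, and discarding each result, produces a valid schedule for $\widehat G$. Its peak memory is at most $2SQ+2L+S+6$, and its length is at most $n(T+1)(2Sq+2)^L$.*

*Proof.* First we check that the arguments of every call form a legal play. Let $i<j<k$, $I\in\mathcal F_i$, and $v_k\in V(I)$. For $j\le l<k$ we have $v_{l+1}\in D_l$ and $\partial I\subseteq W_l$. Concatenating the paths from step 1 gives a path of positive length from $v_j$ to $v_k$ on which no node after the first lies in $\partial I$. In particular $v_k\notin\partial I$. Applying (1) backward along the path gives $v_j\in V(I)$. Hence (2) holds, and the recursion has depth at most $L$.

For validity, we maintain the following invariant. During a call at depth $i$, the enclosing calls keep $\bar y$ for every $y\in W_i$ that has an immediate predecessor in $D_i\cup\{v_i\}$. This is vacuous for $i=1$.

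Consider the recursive call for a node $x$ in step 2. Since $W_i\subseteq W_{i+1}$, we have $D_{i+1}\cup\{x\}\subseteq D_i$. Let $y\in W_{i+1}$ have an immediate predecessor in $D_{i+1}\cup\{x\}$. If $y\in W_i$, the invariant at depth $i$ applies. Otherwise $y\in X_i\cap D_i$. As $y$ is a proper descendant of $x$, the loop has already computed and kept $\bar y$. This proves the invariant.

Each immediate successor of $v_i$ lies in $W_i$ or in $D_i$. Its adjoint is supplied by the invariant in the first case and by step 2 in the second. So step 4 is valid.

The active call at depth $i$ keeps at most $2S|\mathcal F_i|+2$ adjoints, for a total of at most $2SQ+2L$. Only the innermost call executes steps 3 and 4, which need at most $S+6$ further units. Finally, each call makes at most $2Sq+2$ recursive calls and has $T+1$ steps of its own. Each of the $n$ recursion trees thus contains at most $(2Sq+2)^L$ calls. ∎

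### 4.2 Frequent and Rare Nodes

Rule (2) is inherited by every subsequence of the rounds. The scheduler can therefore split the nodes into two arbitrary classes and play a separate game for each, consulting a class's strategy only when a node of that class is named. The numbers of rounds and of pins add up. The classes need not respect any topological order.

We split the nodes by how many short blocks cover them. The frequently covered nodes can all be covered by a few of these blocks. A rarely covered node, once named, confines the rest of the play to a few blocks.

Let $\lambda=\lceil\ln n\rceil$. Choose positive integers $K_0,\dots,K_d$. For each $h\in[d]$, choose powers of two $a_h,c_h\ge1$ and a positive integer $r_h$ such that
$$a_h\le c_h^{\,r_h}\qquad\text{and}\qquad K_{h-1}^2\ge a_hK_h\lambda.\tag{3}$$
Let $\tau_h=a_1\cdots a_h$, with $\tau_0=1$. Let $q$ be the largest of all the numbers $K_h$ and $c_hK_{h-1}$. Define
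$$\begin{aligned}L_0&=2,&L_h&=2L_{h-1}+r_h+2,\\Q_0&=K_0,&Q_h&=2Q_{h-1}+K_h+r_hc_hK_{h-1}.\end{aligned}\tag{4}$$

**Lemma 9.** *Let $0\le h\le d$, and let $\mathcal F$ be a family of at most $K_h$ disjoint blocks of $\tau_h$ slots each. If the adversary names only nodes covered by $\mathcal F$, then the scheduler has an $(L_h,Q_h,q)$-strategy. In particular, if $\tau_d\ge R$, it has an $(L_d,Q_d,q)$-strategy for the unrestricted game.*

*Proof.* We use induction on $h$. For $h=0$, pin $\mathcal F$ in the first round and nothing afterward. Each $I\in\mathcal F$ has $V(I)=\partial I$, so (2) forbids a third round.

For $h\ge1$, write $K=K_{h-1}$ and $r=r_h$. By (3), there are families $\mathcal F=\mathcal F^0,\mathcal F^1,\dots,\mathcal F^r$ with two properties. Each arises from the previous one by cutting every block into at most $c_h$ equal parts, and the blocks of $\mathcal F^r$ have $\tau_{h-1}$ slots. Note that $|\mathcal F^r|\le a_hK_h$. Call a node covered by $\mathcal F$ *frequent* if more than $K$ blocks of $\mathcal F^r$ cover it, and *rare* otherwise.

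*Frequent nodes.* By averaging, in any nonempty set of frequent nodes, some block of $\mathcal F^r$ covers more than a $K/(a_hK_h)$ fraction. After at most $K$ greedy choices, the number of uncovered frequent nodes is less than
$$n\exp\big(-K^2/(a_hK_h)\big)\le ne^{-\lambda}\le1.$$
So at most $K$ blocks of $\mathcal F^r$ cover all frequent nodes. Induction gives an $(L_{h-1},Q_{h-1},q)$-strategy for this class.

*Rare nodes.* Let $z_0,z_1,\dots$ be the rare nodes in the order they are named. Answer $z_0$ by pinning $\mathcal P_0=\mathcal F$. For $j=1,\dots,r+1$, define
$$\mathcal C_j=\{I\in\mathcal P_{j-1}: z_j\in V(I)\}.$$
If $j\le r$, answer $z_j$ by pinning the family $\mathcal P_j$ of all blocks of $\mathcal F^j$ that lie inside blocks of $\mathcal C_j$. Answer $z_{r+1}$ with no pins.

The blocks of $\mathcal C_j$ are disjoint, and each contains a block of $\mathcal F^r$ that covers $z_j$. Since $z_j$ is rare, $|\mathcal C_j|\le K$. Hence $|\mathcal P_j|\le c_hK$ for $j\in[r]$.

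We claim that $\mathcal C_j$ covers every $z_k$ with $k>j$. Some $I\in\mathcal P_{j-1}$ covers $z_k$. For $j=1$ this is the hypothesis of the lemma. For $j>1$ it follows by induction on $j$, because $\mathcal P_{j-1}$ covers the same nodes as $\mathcal C_{j-1}$. The block $I$ was pinned before $z_j$ was named, so (2) gives $z_j\in V(I)$. Thus $I\in\mathcal C_j$, as claimed.

It follows that all rare nodes after $z_{r+1}$ are covered by $\mathcal C_{r+1}$, which consists of at most $K$ blocks of $\mathcal F^r$. We answer them with the inductive strategy for $\mathcal C_{r+1}$. In total, the rare class uses at most $r+2+L_{h-1}$ rounds and $K_h+rc_hK+Q_{h-1}$ pins.

Adding the two classes gives (4). For the last statement, a single block of $\tau_d\ge R$ slots covers $V$. ∎

### 4.3 Minimizing Peak Memory

Level $h$ of the strategy is used up to $2^{d-h}$ times in a play. To balance the levels, we make $K_h$ proportional to $2^h$. This mirrors the choice of $m_i$ in Theorem 4.

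**Theorem 10.** *If an $n$-node inference graph $G$ has a schedule of length $T$ and peak memory $S$, then $\widehat G$ has a schedule of peak memory $O\big(S\,2^{\sqrt{2\log T}}\log T\log n\big)$.*

*Proof.* Let $d=\lceil\sqrt{2\log T}\,\rceil$, and take
$$a_h=2^h,\qquad c_h=2,\qquad r_h=h,\qquad K_h=2^{h+2}\lambda.$$
Both conditions in (3) hold with equality, and $\tau_d=2^{d(d+1)/2}\ge T\ge R$. Dividing (4) by $2^h$ and summing, we get
$$\frac{L_d}{2^d}\le2+\sum_{h\ge1}\frac{h+2}{2^h}=6,\qquad\frac{Q_d}{2^d}=4\lambda\sum_{h=0}^d(h+1)=O(d^2\lambda).$$
Lemmas 8 and 9 give peak memory $O(S\,2^dd^2\lambda)$. ∎

### 4.4 Trading Memory for Length

To shorten the schedule, we must keep the number of rounds small. Most rounds belong to the lowest levels of the strategy. We therefore cut blocks in a few large steps at low levels, and in many small steps at high levels.

**Theorem 11.** *Suppose an $n$-node inference graph $G$ has a schedule of length $T$ and peak memory $S$. For an integer $\mu\ge6$, let $L=120\lceil T/S\rceil^{1/(\mu-2)}$. Then $\widehat G$ has a schedule of peak memory $O(L\,2^\mu S\log n)$ and length at most $n(T+1)\big(2^{\mu+2}S\lceil\ln n\rceil\big)^L$.*

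*Proof.* For $h\ge1$ let $\gamma_h=\lceil\mu/(h+1)^2\rceil$, and note that $2\gamma_h\le\mu$. Take
$$a_h=2^{\mu-2\gamma_h},\qquad c_h=2^{\gamma_h},\qquad r_h=(h+1)^2,\qquad K_h=2^{\mu-\gamma_{h+1}}\lambda.$$
Then $a_h\le2^\mu\le c_h^{\,r_h}$ and $K_{h-1}^2=a_h2^\mu\lambda^2\ge a_hK_h\lambda$. So (3) holds, and $q=2^\mu\lambda$.

Since $\sum_{h\ge1}(h+1)^{-2}<0.65$ and $\mu\ge6$,
$$\log\tau_d\ge d(\mu-2)-1.3\mu\ge(d-2)(\mu-2).$$
Hence $d=2+\lceil(\log R)/(\mu-2)\rceil$ gives $\tau_d\ge R$. By (4),
$$L_d\le2^d\Big(2+\sum_{h\ge1}\frac{(h+1)^2+2}{2^h}\Big)=15\cdot2^d\le L.$$
A play has at most $qL$ pins in total, and $2Sq+2\le4Sq$. Lemmas 8 and 9 now give both bounds. ∎

**Corollary 12.** *For every $0<\varepsilon<1/2$ there is a $T_0$ with the following property. If an inference graph $G$ has a schedule of length $T\ge T_0$ and peak memory $S$, then $\widehat G$ has a schedule of peak memory at most $S\,T^\varepsilon$ and length at most $T^{1000\,\varepsilon2^{1/\varepsilon}}$.*

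*Proof.* Define $\delta<\varepsilon$ by $1/\delta=1/\varepsilon+1$, and write $S=T^{\delta x}$ with $x\ge0$. Apply Theorem 11 with $\mu=2+\lceil\delta\log T\rceil$, which is at least 6 for large $T$. As $R\le2T/S$,
$$\frac{\log R}{\mu-2}\le1+\frac1\delta-x,\qquad\text{so}\qquad L\le480\cdot2^{1/\varepsilon-x}.$$
The peak memory is $O_\varepsilon(S\,T^\delta\log T)$, which is at most $S\,T^\varepsilon$ for large $T$. In the same way, $2^{\mu+2}S\lambda\le S\,T^\varepsilon\le T^{\varepsilon(1+x)}$. We also have $n(T+1)\le T^3$ and $(1+x)2^{-x}\le2$. The length is therefore at most $T^{3+960\,\varepsilon2^{1/\varepsilon}}$, and $\varepsilon2^{1/\varepsilon}\ge1$ finishes the proof. ∎

## 5 Smaller Memory via a Different Graph

The gradients of our hard graphs are not themselves expensive to compute. A schedule with length $T$ and peak memory $S$ is a straight-line program with $T$ steps and a state of $S$ values. Griewank's checkpointing scheme [9] differentiates such a program in reverse mode with $O(S\log T)$ memory and $O(T\log T)$ operations.

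For the graphs of Theorem 7, this yields the gradient with respect to the source in $O_\varepsilon(\log n)$ memory and $O_\varepsilon(n\log^2n)$ operations. In contrast, for $\varepsilon=1/20$, every schedule of $\widehat G$ with memory $n^{1/20}$ is longer than $n^{6000}$.

The difference is that a differentiated schedule gives each *occurrence* of a node its own partial adjoint. It propagates these separately and need never form their sum $\bar u$. The final gradient is the same in exact arithmetic, but the operations are different, so floating-point results can change. Our bounds measure the worst-case price of keeping the operations of $\widehat G$ unchanged.

## 6 Related Work

The closest work is that of Kumar et al. [13], whose model and whose postulate on backpropagation are our starting point. Their schedules are driven by a tree or path decomposition, while ours are driven by an inference schedule. Algorithm 1 shares with theirs the idea of computing a small set of nodes in order and keeping it in memory. That idea also appears in general pebbling algorithms, for example [3, Lemma 7].

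Checkpointing of sequential computations is treated by Griewank [9] and Chen et al. [5]. Checkmate [10] optimizes schedules for a fixed training graph, which is the setting of our lower bounds. Fomin et al. [8] recently studied recomputation for inference, with a cap on the number of executions of each operation.

Schedules are strategies in the black pebble game of Paterson and Hewitt [15]. Our lower bounds use three classical ingredients: Cook's blocking argument [6], the chains of Carlson and Savage [4] that read all sinks of a smaller graph, and the subdivision of time used in [4] and by Lengauer and Tarjan [14]. The latter also prove a doubly exponential trade-off for general graphs, in terms of the ratio of graph size to memory. These works bound the cost of one graph. Our construction combines their tools so that one direction is easy and the other is hard.

Reversal arises in several other senses. Bilardi and De Stefani [2] bound the pebbling number from below using visits of the reverse graph, in which each node occurs once. Královič [12] converts a pebbling with space $S$ and time $T$ into a *reversible* pebbling with space $O(S\log T)$. There the moves can be undone, but the edges keep their direction. Theorem 4 shows that the analogous bound fails when the edges are reversed.

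The Baur–Strassen theorem [1] and the transposition principle show that differentiation and transposition preserve operation counts up to constant factors. Kaltofen [11] asked whether transposition can preserve space at the same time. Our results concern schedules of the reversed graph and do not settle his question, which allows other algorithms.

## 7 Conclusions

For graphs with unit costs and in- and out-degree at most two, we have determined how an inference schedule carries over to the training graph in the worst case. Memory grows by a factor of $2^{\sqrt{2\log T}}$, up to polylogarithmic terms. With a factor $T^\varepsilon$ of extra memory, for fixed $0<\varepsilon<1/2$, the length becomes $T^{\Theta(\varepsilon2^{1/\varepsilon})}$.

The two memory bounds still differ by a factor of $O(\log^{5/2}T)$. Our hard graphs also have small $S$, and the exact answer for each pair $(S,T)$ remains open. Finally, the hard graphs are artificial. It would be useful to know whether differentiating after scheduling saves substantial memory on architectures used in practice.
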